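# The Degree of Polynomial Witnesses for Differential Privacy Refutation: Tight Exponential Bounds for Branching on Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial expectation supermartingales give an automated method for refuting $\epsilon$-differential privacy ($\epsilon$-DP). Its completeness guarantee requires a sufficiently large but unspecified polynomial degree. We study this degree for programs that branch on noise and terminate within a bounded number of steps.

(1) Suppose that a program reads its input only through comparisons with fresh Laplace noise that is then discarded, and let $\delta$ be the ratio of sensitivity to noise scale. Then every witness, for every $\epsilon\ge0$, has degree at least $\exp((\pi^2-o(1))/\delta)$ as $\delta\to0$, however much the program leaks. The constant $\pi^2$ is optimal. For the textbook $1$-DP AboveThreshold mechanism, refuting $0.9$-DP requires degree above $10^{161}$.

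(2) Every program that first draws its Laplace noise, and then deterministically post-processes the noisy answers into finitely many outputs, requires degree $\exp(\Omega(1/\gamma))$ to come within $\gamma$ of its true privacy level. Here we assume that the sensitivity is finite and the privacy level is positive.

(3) For loop-free affine Laplace programs with finitely many outputs, degree $\exp(O(1/\gamma))$ suffices to come within $\gamma$ of the finite privacy loss of any fixed pair of inputs without ties. A semantics-preserving transformation of the program lowers this to $O(\gamma^{-1}\log(1/\gamma))$.

## 1 Introduction

*Refuting differential privacy.* A mechanism is $\epsilon$-DP if replacing an input by a similar one changes the probability of each output event by a factor of at most $e^\epsilon$ [11]. Privacy proofs are easy to get wrong when a mechanism compares noisy values, as the incorrect published variants of the sparse vector technique show [17]. It is therefore useful to have tools that formally refute a privacy claim.

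*Polynomial witnesses.* Chatterjee, Goharshady and Žikelić [8] introduced such a tool, SuperDP. It looks for two similar inputs and a non-negative function of the output whose two expectations differ by a factor greater than $e^\epsilon$. A submartingale and a supermartingale certify the difference. All three functions are synthesized as polynomials of degree at most $D$. The algorithm runs in polynomial space for fixed $D$, and it is conditionally semi-complete for sufficiently large $D$.

*Limitations of the known guarantees.* These guarantees do not say how large $D$ has to be. In the experiments of [8], degrees up to six solve 13 of 15 benchmarks. The two exceptions, NoisyMax and the sparse vector technique, both branch on a Laplace sample, and the authors identify such branching as a difficulty for polynomial templates. This leaves open whether a somewhat higher degree, better invariants or a faster solver would remove the difficulty.

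*Our contributions.* We show that the obstacle is the polynomial form of the witness. A polynomial martingale of degree $D$ cannot locate a comparison with Laplace noise of scale $b$ more precisely than about $\pi^2b/\ln D$. The proof uses only that the logarithm of the noise density is Lipschitz, which is the same property that makes the noise useful for pure DP. All results concern programs with a bounded number of steps.

1. *Lower bound for noisy tests.* Bounds certified at degree $D$ remain true when every comparison with fresh, discarded noise is shifted adaptively by up to $(\pi^2/2-o(1))\,b/\ln D$ (Theorem 4.4). If the input enters only through such comparisons, an exponential degree is needed to refute any privacy claim at all (Corollary 4.6).
2. *Lower bound for arbitrary post-processing.* For every deterministic post-processing of the Laplace mechanism with finitely many outputs and true privacy level $\epsilon^*>0$, refuting $(\epsilon^*-\gamma)$-DP requires degree $\exp(\Omega(1/\gamma))$ (Theorem 4.9).
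3. *Matching upper bounds.* Degree $\exp(O(1/\gamma))$ suffices for a fixed tie-free pair of inputs of a loop-free affine Laplace program with finitely many outputs (Theorem 5.2). For a single comparison, the least degree is $\exp((\pi^2+o(1))/\gamma)$ (Theorem 5.3).
4. *A remedy.* In the setting of Theorem 5.2, routing rare noise values to a second copy of the program makes the degree nearly linear in $1/\gamma$ (Theorem 5.4).

## 2 Overview

We use the three mechanisms in Fig. 1 as running examples. In each, two real input vectors are similar if they differ by at most $1$ in every coordinate.

```
(a) AboveThreshold          (b) NoisyMax, two queries   (c) Single test
ρ := Lap(2); out := 0       ρ := Lap(2)                 η := Lap(1/δ)
for i = 1..n:               η := Lap(2)                 if η > -q:
  η := Lap(4)               if η > q1 + ρ - q2:           out := 1
  if η > ρ - q_i:             out := 2                  else:
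    out := i; exit          else: out := 1                out := 0
```
**Fig. 1.** Mechanisms (a) and (b) are $1$-DP. The true privacy level of (c) is $\delta$. The number $n$ is fixed but arbitrary.

**Example 2.1 (Single test).** On the inputs $0$ and $-1$, mechanism (c) returns $1$ with probabilities $1/2$ and $e^{-\delta}/2$. To certify this, a witness must bound the indicator of the comparison from above and from below by polynomials in $\eta$. Each bound has a relative error of about $\pi^2/(2\ln D)$, so the certified loss is about $\delta-\pi^2/\ln D$.

**Example 2.2 (A large leak without a small witness).** Repeat mechanism (c) $n$ times and output all the answers. The privacy loss is $n\delta$, and as $n\to\infty$ the output distinguishes the inputs $0$ and $-1$ with probability tending to one. Nevertheless, for $\delta=1/4$ and every $n$, no witness of degree at most $10^{11}$ refutes even $0$-DP (Section 6).

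*Our approach: moving the thresholds.* We show that the error of a polynomial at a jump is large enough to pay for moving the jump. Backward induction then moves every threshold in the program, with no loss in the number of comparisons. Moving the thresholds of two runs towards each other has the effect of bringing their inputs closer. Once the thresholds meet, no witness can exist.

*Novelty and limitations.* The logarithmic rate of polynomial approximation under the weight $e^{-|x|}$ is classical [12, 16]. Our contribution is to derive from this phenomenon degree bounds for martingale witnesses that hold for whole classes of programs, with explicit and optimal constants. The results have two limitations.

1. The lower bounds concern the form of the witness. They do not say that refuting DP by other means is hard, and they do not cover mechanisms that simply release their noisy answers.
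2. The upper bounds show that witnesses exist. We do not claim that a particular constraint encoding finds them.

## 3 Preliminaries

### 3.1 Probabilistic Programs

We use the probabilistic control-flow graphs of [8]. A program has finitely many locations and real variables, some of which are output variables. A *state* consists of a location and a valuation. At each state exactly one transition is enabled by its guard. The transition may assign a Borel function of the valuation, or a sample from a fixed distribution, to one variable. It then chooses the next location from a fixed distribution. Runs start at $\ell_{in}$ and terminate at $\ell_{out}$.

A sample may take any value in the support of its distribution, and this determines the reachable states. All sampled distributions have finite moments. **Throughout, programs are bounded:** for some $N$, every run terminates within $N$ steps.

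A positive probability density $w$ on $\mathbb R$ is *$b$-smooth* if
$$w(x)\le e^{|x-y|/b}\,w(y)\qquad\text{for all }x,y.$$
Thus shifting the noise by $d$ has privacy loss at most $|d|/b$. The density $e^{-|x|/b}/(2b)$ of $\mathrm{Lap}(b)$ is $b$-smooth, as is the logistic density of scale $b$.

### 3.2 Differential Privacy and Polynomial Witnesses

Let $\mu_x$ be the output distribution on input $x$. The *privacy loss* of a pair $(x^1,x^2)$ is the least $\epsilon\in[0,\infty]$ such that $\mu_{x^1}(A)\le e^\epsilon\mu_{x^2}(A)$ for all Borel sets $A$. The *true privacy level* $\epsilon^*$ is its supremum over similar pairs. The program is $\epsilon$-DP if $\epsilon^*\le\epsilon$.

**Definition 3.1 (Polynomial witness [8]).** Let $D\ge2$ and $\epsilon\ge0$. A *witness of degree $D$* against $\epsilon$-DP is a tuple $(x^1,x^2,f,u,l)$ such that:

- (W1) $x^1$ and $x^2$ are similar inputs, and $f$ is a function of the output that is non-negative on reachable outputs.
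- (W2) $f$, $u(\ell,\cdot)$ and $l(\ell,\cdot)$ are polynomials of degree at most $D$ for every location $\ell$, and $u=l=f$ at $\ell_{out}$.
- (W3) $u(s)\ge\mathbb E[u(s')]$ and $l(s)\le\mathbb E[l(s')]$ for every state $s$ of an invariant containing the reachable states, where $s'$ is the random successor of $s$.
- (W4) $l(\ell_{in},x^1)>e^\epsilon\,u(\ell_{in},x^2)$.

In the notation of [8], $u=U_f+f$ and $l=L_f+f$. Backward induction gives
$$l(\ell_{in},x)\le\int f\,d\mu_x\le u(\ell_{in},x),\tag{1}$$
so a witness refutes $\epsilon$-DP.

Our lower bounds use (W3) only at reachable states, so they hold for every choice of invariant. The witnesses that we construct satisfy (W3) at all states. They also satisfy the optional stopping requirements of [8], because they are polynomials on bounded affine programs.

*Problem statement.* Given a program and $\epsilon<\epsilon^*$, determine the least degree of a witness against $\epsilon$-DP.

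## 4 Degree Lower Bounds for Differential Privacy Refutation

### 4.1 Background: Polynomials under the Laplace Weight

For $D\ge2$, define
$$\Lambda_D=\min_{\sigma\ge3}\Big(1+\frac{\pi^2}{4(\sigma^2-8)}\Big)(\ln D+\sigma+1),\qquad r_D=\ln\Big(1+\frac{\pi^2}{2\Lambda_D}\Big).\tag{2}$$
The choice $\sigma=3+(\ln D)^{1/3}$ shows that $\Lambda_D=\ln D+O((\ln D)^{1/3})$. Hence $2r_D\sim\pi^2/\ln D$ and, as $\gamma\to0$,
$$2r_D<\gamma\quad\Longrightarrow\quad\ln D\ge\pi^2/\gamma-O(\gamma^{-1/3}).\tag{3}$$

The first lemma is an explicit bound on a Christoffel function.

**Lemma 4.1 (Proof in Appendix A).** *Every non-negative polynomial $P$ on $\mathbb R$ of degree at most $D$ satisfies*
$$\int_{\mathbb R} P(x)e^{-|x|}\,dx\ge\frac{\pi^2}{\Lambda_D}P(0).$$

**Lemma 4.2 (Moving a jump).** *Let $\eta$ have a $b$-smooth density. Let $p$ be a polynomial of degree at most $D$ with $p\ge a_+$ on $(t,\infty)$ and $p\ge a_-$ on $(-\infty,t)$. Whenever $|\tilde t-t|\le b\,r_D$,*
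$$\mathbb E[p(\eta)]\ge a_+\,\mathbb P[\eta>\tilde t\,]+a_-\,\mathbb P[\eta\le\tilde t\,].$$

*Proof.* The case $a_+=a_-$ is immediate. Otherwise we translate, rescale and possibly reflect $\eta$, and apply an increasing affine map to $p$. This reduces the claim to $t=0$, $b=1$, $a_+=1$ and $a_-=0$.

The polynomial $P(x)=p(x)+p(-x)-1$ is non-negative, and $P(0)\ge1$ by continuity. Let $w$ be the density of $\eta$. Since $p-\mathbf 1_{(0,\infty)}\ge0$ and $w(x)\ge w(0)e^{-|x|}$, Lemma 4.1 gives
$$\mathbb E[p(\eta)]-\mathbb P[\eta>0]\ge w(0)\int(p-\mathbf 1_{(0,\infty)})e^{-|x|}dx=\frac{w(0)}2\int Pe^{-|x|}dx\ge w(0)(e^{r_D}-1).$$
Since $w(x)\le w(0)e^{|x|}$, the last expression is at least $\mathbb P[-r_D<\eta\le0]$. Therefore $\mathbb E[p(\eta)]\ge\mathbb P[\eta>-r_D]\ge\mathbb P[\eta>\tilde t\,]$. ∎

We also use the Markov–Bernstein inequality of Nevai and Totik [18]. There is an absolute constant $C_0\ge2$ such that, with $\Omega_D=C_0\ln D$, every polynomial $p$ of degree at most $D$ satisfies
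$$\sup_x|p'(x)|e^{-|x|}\le\Omega_D\sup_x|p(x)|e^{-|x|}.\tag{4}$$

### 4.2 Programs with Noisy Tests

**Definition 4.3 (Noisy test).** A *noisy test of scale $b$* is a program fragment
$$\eta:=\mathbf{sample}(w);\quad\mathbf{if}\ \eta>g\ \mathbf{then}\ \dots\ \mathbf{else}\ \dots$$
that can be entered only at the sampling instruction. Here $w$ is $b$-smooth and the *threshold* $g$ is a Borel function of the other variables. The variable $\eta$ is not an output and is read only in the comparisons of noisy tests.

An *$r$-perturbation* of a program replaces the threshold $g$ of each noisy test by a Borel function $\tilde g$ of the variables other than $\eta$, where $|\tilde g-g|\le br$ and $b$ is the scale of that test.

The rest of the program is unrestricted. It may contain Borel assignments, other guards and samples from other distributions.

**Theorem 4.4 (Certified bounds survive perturbation).** *Let $f$ be non-negative on reachable outputs, and let $f,u,l$ satisfy (W2) and (W3) with degree $D$. For every $r_D$-perturbation of the program, with output distributions $\tilde\mu_x$, and for every input $x$,*
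$$l(\ell_{in},x)\le\int f\,d\tilde\mu_x\le u(\ell_{in},x).$$

*Proof.* Treat the sampling and the comparison of each noisy test as one step. Both branches of a test are always possible. So, apart from the values of $\eta$, every perturbed run is a run of the original program. In particular, the perturbed program is bounded and has no new outputs.

Let $V(s)\in[0,\infty]$ be the expected final value of $f$ in the perturbed program started at $s$. Between steps, $V$ does not depend on $\eta$. We prove $l(s)\le V(s)\le u(s)$ for all states $s$ between steps that are reachable in the original program. We use induction on the maximal number of remaining steps.

At terminal states the claim is (W2). For steps other than noisy tests it follows from (W3) and the induction hypothesis.

Suppose that $s$ starts a noisy test whose original and perturbed thresholds have values $t$ and $\tilde t$. Let $p(\eta)$ be the value of $u$ immediately after sampling. It is a polynomial of degree at most $D$ in $\eta$. Let $a_+$ and $a_-$ be the values of $V$ in the two branches. They do not depend on $\eta$, and they are finite by induction.

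Every value of $\eta$ gives a reachable state. By (W3) and induction, $p\ge a_+$ on $(t,\infty)$ and $p\ge a_-$ on $(-\infty,t)$. Lemma 4.2 yields
$$u(s)\ge\mathbb E[p(\eta)]\ge a_+\mathbb P[\eta>\tilde t\,]+a_-\mathbb P[\eta\le\tilde t\,]=V(s).$$
The same argument with $-l$ and $-a_\pm$ gives $l(s)\le V(s)$. ∎

The proof uses polynomiality only in the sampled variable, and only immediately after sampling. Richer templates at other locations therefore do not help.

**Definition 4.5 (Test mechanism).** A *test mechanism with ratio $\delta$* is a program with the following properties.

- Its input variables $q$ are never assigned or output, and they are read only in thresholds $g(q,v)$ of noisy tests.
- Its other variables have fixed initial values.
- For every test of scale $b$, all similar $q^1,q^2$ and all $v$, we have $|g(q^1,v)-g(q^2,v)|\le\delta b$.

**Corollary 4.6 (Lower bound for test mechanisms).** *Suppose that a test mechanism with ratio $\delta$ has a witness of degree $D$ against $\epsilon$-DP, for some $\epsilon\ge0$, with inputs $q^1,q^2$.*

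1. *Then $2r_D<\delta$. In particular, $\ln D\ge\pi^2/\delta-O(\delta^{-1/3})$ as $\delta\to0$, with an absolute implied constant.*
2. *If the thresholds are affine in $q$, put $\theta=r_D/\delta$. Then the pair*
$$\big(q^1+\theta(q^2-q^1),\ \ q^2-\theta(q^2-q^1)\big)$$
*has privacy loss greater than $\epsilon$.*

*Proof.* For each test let $d(v)=g(q^2,v)-g(q^1,v)$. If $\theta\ge0$ and $\theta\delta\le r_D$, the thresholds $g+\theta d$ and $g-\theta d$ define two $r_D$-perturbations. Let $\nu_1$ be the output distribution of the first on $q^1$, and $\nu_2$ that of the second on $q^2$. By Theorem 4.4 and (W4),
$$\int f\,d\nu_1>e^\epsilon\int f\,d\nu_2.$$
If $2r_D\ge\delta$, we may take $\theta=1/2$. Then $\nu_1=\nu_2$, which contradicts $f\ge0$ and $\epsilon\geq 0$. This proves (1). For affine thresholds and $\theta=r_D/\delta$, the distributions $\nu_1,\nu_2$ are those of the original code on the two displayed vectors. This proves (2). ∎

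Take $1/\delta=2^k$, written in binary, in Fig. 1(c). The required degree is then doubly exponential in the size of the program.

### 4.3 Arbitrary Post-processing

We next allow the output to depend on the noisy answers in any way, provided that it takes finitely many values.

**Definition 4.7 (Batch mechanism).** A *batch mechanism with parameters $(K,\epsilon_0)$* starts with a straight-line block of affine assignments and samples $\eta_1,\dots,\eta_n\sim\mathrm{Lap}(b)$, and continues with deterministic code. Its output on input $x$ is $F(q(x)+\eta)$, where $F$ is a Borel function with at most $K$ values. The map $q$ satisfies $\|q(x^1)-q(x^2)\|_1\le\epsilon_0b$ for all similar inputs.

Examples include noisy argmax, top-$k$ selection and ranking, when all noise is drawn first. The following lemma says that a polynomial approximates a function with few values only logarithmically better than a constant does.

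**Lemma 4.8 (Proof in Appendix B).** *There is an absolute constant $C_1$ with the following property. If $z\sim\mathrm{Lap}(1)$, the Borel function $G:\mathbb R\to\mathbb R$ has at most $K$ values, and $p$ is a polynomial of degree at most $D$, then*
$$\min_{a\in\mathbb R}\mathbb E|G(z)-a|\le C_1K^2\ln D\cdot\mathbb E|G(z)-p(z)|.$$

**Theorem 4.9 (Lower bound for batch mechanisms).** *Consider a batch mechanism with parameters $(K,\epsilon_0)$ and true privacy level $\epsilon^*>0$. For $0<\gamma\le\epsilon^*$, every witness of degree $D$ against $(\epsilon^*-\gamma)$-DP satisfies*
$$\ln D>\frac{\epsilon^*}{C_1K^2\epsilon_0e^{\epsilon_0}}\cdot\frac1\gamma.$$

*Proof.* Note that $\epsilon^*\le\epsilon_0$. Rescale so that $b=1$, and put $G=f\circ F$ and $\epsilon=\epsilon^*-\gamma$.

On input $x^2$, the valuation after the initial block is an affine function of $y=q(x^2)+\eta$. So the value of $u$ at that point is a polynomial $p(y)$ of degree at most $D$. By (W3), $p\ge G$ everywhere and
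$$U:=u(\ell_{in},x^2)\ge\mathbb E[p(q(x^2)+\eta)].$$

Let $d=q(x^1)-q(x^2)$ and $c_t=q(x^2)+td$ for $t\in[0,1]$. Put $\varphi(t)=\mathbb E[G(c_t+\eta)]$. Differentiating the Laplace density gives
$$\varphi'(t)=\sum_id_i\,\mathbb E[\operatorname{sgn}(\eta_i)\,G(c_t+\eta)].$$
Condition on all samples except $\eta_i$. Since $\operatorname{sgn}(\eta_i)$ has mean zero, we may subtract any constant from $G$. Lemma 4.8 then bounds the absolute value of the $i$-th expectation by $C_1K^2\ln D\cdot\mathbb E[(p-G)(c_t+\eta)]$.

The density of $c_t+\eta$ is at most $e^{\epsilon_0}$ times that of $c_0+\eta$, and $p-G\ge0$. With $A=\varphi(1)$, $B=\varphi(0)$ and $M=C_1K^2\epsilon_0e^{\epsilon_0}\ln D$, we obtain
$$A-B\le M(U-B).$$

By (1) and (W4), $A>e^\epsilon U\ge e^\epsilon B$. Also $A\le e^{\epsilon^*}B$. Hence $B>0$, and $R=A/B$ lies in $(e^\epsilon,e^{\epsilon^*}]$. It follows that
$$M>\frac{R-1}{Re^{-\epsilon}-1}\ge\frac{e^{\epsilon^*}-1}{e^\gamma-1}\ge\frac{\epsilon^*}\gamma.$$
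The second inequality holds because the fraction is non-increasing in $R$. The third holds because $(e^t-1)/t$ is increasing. ∎

### 4.4 Programs that Store Noisy Values

The streaming form of NoisyMax alternates sampling with comparisons and keeps the largest noisy value. For more than two queries it fits neither class above. The next proposition covers it, with a weaker constant.

**Proposition 4.10.** *Run a program on similar inputs $x^1,x^2$ with the same random choices. Suppose that, to each pair of states at which both runs sample from a $b$-smooth density, one can assign an exceptional set of Lebesgue measure at most $\Delta$ with the following property: whenever all these samples avoid their exceptional sets, the two runs take the same transitions and return the same output. Then every witness of degree $D$ with inputs $x^1,x^2$, for any $\epsilon\ge0$, satisfies $\ln D>b/(16C_0\Delta)$.*

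*Proof.* Suppose that $\Omega_D\le b/(16\Delta)$. Let $p$ be a polynomial of degree at most $D$, and let $M=\max_x|p(x)|e^{-|x|}$ be attained at $x_0$. By (4), $|p|\ge Me^{|x_0|}/2$ within distance $1/(4\Omega_D)$ of $x_0$. Hence
$$|p(0)|\le M\le8\Omega_D\int|p|e^{-|x|}dx.$$
After translating and rescaling, this gives $|p(t)|w(t)\le(8\Omega_D/b)\int|p|w$ for every $t$ and every $b$-smooth $w$. So a set of measure at most $\Delta$ carries at most half of $\int|p|w$. Consequently, if $p\ge0$ outside such a set, then $\int pw\ge0$.

We now show $l(s^1)\le u(s^2)$ for all pairs of states reached while avoiding the exceptional sets, by backward induction. At termination the two sides are equal. At a $b$-smooth sample, apply the preceding paragraph to the difference of $u$ and $l$ at the successor states, viewed as a polynomial in the shared sample, and use (W3). At other steps, (W3) suffices.

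At the initial states, the inequality contradicts (W4), because $u(\ell_{in},x^2)\ge0$. ∎

For streaming NoisyMax with noise $\mathrm{Lap}(b)$, the running maxima of the two runs differ by at most $1$. The next comparison therefore differs only for samples in an interval of length at most $2$. Every witness has degree $\exp(\Omega(b))$, for any number of queries.

## 5 Matching Upper Bounds

Call a program *affine* if its graph is acyclic, apart from the terminal self-loop, and each location performs one of four operations: an affine assignment, a Laplace sample, a probabilistic choice, or a two-way branch on the sign of an affine expression.

For a fixed input and a fixed path of the graph, each branching expression is an affine function of the samples. The input is *tie-free* if none of these functions, on any path, is identically zero. Tests of integer counters can be made tie-free by comparing with half-integers.

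### 5.1 Polynomial Majorants of a Branch

**Lemma 5.1 (Proof in Appendix C).** *There is a function $\beta$ with $0\le\beta(x)\le\min(1,x^{-2})$ and $\int\beta=1/2$ such that the following holds. Let $h,\kappa>0$ and $0<\zeta\le1$, and put $Q=\exp(\pi^2/(\kappa h))$. Then some polynomial $\chi$ of degree $O(Q\ln(2Q/\zeta))$ satisfies*
$$0\le\chi(x)-\mathbf 1_{[0,\infty)}(x)\le\beta(x/h)+\zeta e^{\kappa|x|}\qquad(x\in\mathbb R).$$
*The implied constant is absolute.*

### 5.2 Constructing Witnesses

**Theorem 5.2 (Exponential degree suffices).** *Consider an affine program with finitely many reachable outputs. Let $x^1,x^2$ be similar tie-free inputs with privacy loss $\epsilon_1\in(0,\infty)$. As $\gamma\to0$, there is a witness of degree $\exp(O(1/\gamma))$ against $(\epsilon_1-\gamma)$-DP. The implied constant depends on the program and the two inputs.*

*Proof.* Choose a set $A$ of outputs with $\mu_{x^1}(A)=e^{\epsilon_1}\mu_{x^2}(A)>0$.

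*Step 1: The output function.* Let $a$ be a polynomial that agrees with $\mathbf 1_A$ on the reachable outputs. Define
$$f=a^2(2-a)^2,\qquad\bar f=(1-a^2)^2.$$
These polynomials are non-negative, and on reachable outputs they equal $\mathbf 1_A$ and $1-\mathbf 1_A$. Moreover, $f+\bar f=1+2a^2(1-a)^2\ge1$ everywhere.

*Step 2: The martingales.* Take $\chi$ from Lemma 5.1. Define $u$ backwards through the graph, starting with $u=f$ at $\ell_{out}$. At an assignment, sample or probabilistic choice, let $u$ be the expected value of $u$ at the successor. At a branch on $g$, with successor $\ell_+$ for positive $g$ and $\ell_-$ for negative $g$, let
$$u(\ell,\cdot)=\chi(g)\,u(\ell_+,\cdot)+\chi(-g)\,u(\ell_-,\cdot).\tag{5}$$
All these polynomials are non-negative, so $u$ satisfies (W3) at every state. If each path has at most $k$ branches, their degrees are at most $\deg f+k\deg\chi$.

Define $\bar u$ from $\bar f$ in the same way. Let $l=1-\bar u$ at non-terminal locations and $l=f$ at $\ell_{out}$. Since $f\ge1-\bar f$, the function $l$ also satisfies (W3).

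*Step 3: The error.* Fix $x\in\{x^1,x^2\}$. For a path $\tau$, let $z$ be its vector of samples, rescaled to $\mathrm{Lap}(1)$. Let $c_\tau$ be the product of the probabilities of its probabilistic choices, and let $o_\tau(z)$ be its output. Let $g_{\tau,j}(z)$ be its branching expressions, with signs chosen so that positive values follow $\tau$. Unfolding the definition gives
$$u(\ell_{in},x)=\sum_\tau c_\tau\,\mathbb E\Big[f(o_\tau(z))\prod_j\chi(g_{\tau,j}(z))\Big].\tag{6}$$
Ties have probability zero. So replacing $\chi$ by $\mathbf 1_{[0,\infty)}$ in (6) gives $\mu_x(A)$.

Fix $\kappa>0$ so small that $\kappa\sum_j|g_{\tau,j}(z)|\le O(1)+\|z\|_1/4$ on every path, and take $\zeta=h\le1$. Then $\chi(y)\le3e^{\kappa|y|}$, and $f(o_\tau(z))=O(e^{\|z\|_1/4})$. Replacing the factors of (6) one at a time yields
$$u(\ell_{in},x)-\mu_x(A)\le O(1)\sum_{\tau,j}\int\big(\beta(g_{\tau,j}(z)/h)+h\big)e^{-\|z\|_1/2}\,dz.$$
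Each integral is $O(h)$. If $g_{\tau,j}$ is non-constant, integrate first over a coordinate on which it depends. If it is a non-zero constant, use $\beta(y)\le y^{-2}$.

The same estimate applies to $\bar u$. Hence
$$u(\ell_{in},x^2)\le\mu_{x^2}(A)+O(h),\qquad l(\ell_{in},x^1)\ge\mu_{x^1}(A)-O(h).$$
Condition (W4) holds with $\epsilon=\epsilon_1-\gamma$ when $h$ is a sufficiently small constant multiple of $\gamma$. Lemma 5.1 gives the degree bound. ∎

Together with Theorem 4.9, this shows that the least degree is $\exp(\Theta(1/\gamma))$ for every affine batch mechanism whose positive privacy level is attained by tie-free inputs. For a single test we can determine the constant.

**Theorem 5.3 (The constant $\pi^2$ is optimal).** *For the mechanism in Fig. 1(c), the least degree of a witness against $(\delta-\gamma)$-DP is*
$$\exp\big((\pi^2+o(1))/\gamma\big)$$
*as $\gamma\to0$, uniformly for $\gamma\le\delta\le1$.*

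*Proof.* Inputs at distance $d$ have privacy loss at most $\delta d$. By Corollary 4.6, a witness of degree $D$ forces $\delta-\gamma<\delta-2r_D$. The lower bound follows from (3).

For the upper bound, use Steps 1 and 2 above with $A=\{1\}$, inputs $0$ and $-1$, and branching expression $\delta(q+\eta)$. Take $\kappa=1-h$ and $\zeta=h^3$. With $z\sim\mathrm{Lap}(1)$,
$$u(\ell_{in},-1)=\mathbb E[\chi(z-\delta)],\qquad l(\ell_{in},0)=1-\mathbb E[\chi(-z)].$$
The term $\zeta e^{\kappa|x|}$ of Lemma 5.1 contributes $O(h^2)$ to each expectation. By dominated convergence, uniformly for $0\le\delta\le1$,
$$\mathbb E\Big[\beta\Big(\frac{z-\delta}h\Big)\Big]\le\frac{he^{-\delta}}2\int\beta(y)\min(e,e^{h|y|})\,dy=\frac{e^{-\delta}}2\Big(\frac h2+o(h)\Big).$$
Thus $u(\ell_{in},-1)\le\frac12e^{-\delta}(1+h/2+o(h))$. By the symmetry of $z$, also $l(\ell_{in},0)\ge\frac12(1-h/2-o(h))$.

The logarithm of the ratio is at least $\delta-h-o(h)$. So (W4) holds for some $h=(1-o(1))\gamma$, and the degree is $\exp((\pi^2+o(1))/h)$. ∎

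The case $\gamma=\delta$ shows that the constant in Corollary 4.6(1) cannot be improved.

### 5.3 Avoiding the Exponential Degree

The lower bounds arise because a single polynomial must serve for all values of the noise. Moving the tails to separate locations removes this requirement.

The *$R$-split* of an affine program consists of two copies of its graph with a common terminal location. Execution starts in the first copy, where each $\mathrm{Lap}(b)$ sample is replaced by a probabilistic choice:

- With probability $1-e^{-R}$, sample conditionally on $|\eta|\le bR$ and stay in the first copy.
- With probability $e^{-R}$, sample conditionally on $|\eta|>bR$ and continue in the second, unmodified copy.

The output distributions are unchanged, and the number of locations grows by a constant factor.

**Theorem 5.4 (Nearly linear degree after splitting).** *Under the assumptions of Theorem 5.2, there is $R=O(\log(1/\gamma))$ such that the $R$-split has a witness of degree $O(\gamma^{-1}\log(1/\gamma))$ against $(\epsilon_1-\gamma)$-DP.*

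*Proof.* Repeat Steps 1 and 2, but use the constant polynomial $1$ in place of $\chi$ in the second copy. Condition (W3) still holds. Formula (6) remains valid, except that a factor becomes $1$ if some earlier sample has $|z_i|>R$.

Take $R=2\ln(1/h)\ge1$. Each remaining factor has $|g_{\tau,j}|\le C_2R$ for a constant $C_2$. Choose $\kappa=1/h$ and $\zeta=he^{-C_2R/h}$. These factors then exceed their indicators by at most $\beta(g_{\tau,j}/h)+h$, and all factors are at most $3$.

As in Step 3, the event that all $|z_i|\le R$ contributes at most $\mu_x(A)+O(h)$ to (6). The complementary event has probability $O(e^{-R})$. By Cauchy–Schwarz it contributes $O(e^{-R/2})=O(h)$. The same estimates hold for $\bar u$, so a small constant multiple $h$ of $\gamma$ again gives (W4).

Now $Q=e^{\pi^2}$ is a constant, and Lemma 5.1 gives $\deg\chi=O(R/h)$. ∎

## 6 Consequences for Standard Benchmarks

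By (2), the inequality $r_D<r$ implies, for every $\sigma\ge3$,
$$\ln D>\frac{\pi^2}{2(e^r-1)}\Big(1+\frac{\pi^2}{4(\sigma^2-8)}\Big)^{-1}-\sigma-1.\tag{7}$$

AboveThreshold in Fig. 1(a) is a test mechanism with ratio $1/4$. Inputs at $\ell_\infty$-distance $d$ have privacy loss at most $d/2+2d/4=d$. This is the standard argument that shifts $\rho$ by $d$ and the successful sample by $2d$ [11, Theorem 3.23]. By Corollary 4.6, a witness against $\epsilon$-DP requires $\epsilon<1-8r_D$.

NoisyMax in Fig. 1(b) has ratio $1$. Shifting $\eta$ shows that its loss at distance $d$ is also at most $d$, so a witness requires $\epsilon<1-2r_D$. Substituting in (7) gives Table 1.

| Mechanism | Claim refuted | Necessary condition | $\sigma$ | $\ln D$ exceeds | $D$ exceeds |
|---|---|---|---|---|---|
| AboveThreshold, any $n$ | $0.9$-DP | $r_D<1/80$ | 13 | 372 | $10^{161}$ |
| AboveThreshold, any $n$ | any $\epsilon\ge0$ | $r_D<1/8$ | 6 | 27 | $10^{11}$ |
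| Example 2.2, any $n$ | any $\epsilon\ge0$ | $r_D<1/8$ | 6 | 27 | $10^{11}$ |
| NoisyMax, two queries | $0.9$-DP | $r_D<1/20$ | 8 | 83 | $10^{36}$ |

**Table 1.** Proven degree lower bounds for the programs as written in Section 2. The value $0.9$ is the one reached by both baseline tools on the corresponding benchmarks of [8].

## 7 Related Work

*Martingale-based program analysis.* Martingale templates were developed for termination analysis [5, 6]. Expectation supermartingales for refuting program equivalence were introduced in [7] and adapted to DP in [8]. The semi-completeness theorem of [8] assumes that a polynomial witness exists and does not bound its degree. We are not aware of earlier degree lower bounds for these witnesses. Truncation has been used for polynomial bounds on posterior distributions [21] and for numerical DP verification [2]. Theorem 5.4 applies the same idea as an exact program transformation.

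*Other methods for DP.* CheckDP [20] uses randomness alignments, and StatDP [9] uses hypothesis tests. For classes of programs with finite inputs and outputs, Barthe et al. [1] give a decision procedure and Bhusal et al. [2] give an approximate one. None of these methods uses polynomial martingales, so our lower bounds do not apply to them.

*Weighted polynomial approximation.* The link between one-sided approximation of a step and the Christoffel function goes back to the Chebyshev–Markov–Stieltjes inequalities. The logarithmic behaviour for $e^{-|x|}$ was studied by Freud, Giroux and Rahman [12], and Lubinsky [16] surveys the subject. Strong asymptotics for the associated orthogonal polynomials are in [15]. We prove Lemma 4.1 because we need explicit constants, and we do not claim its asymptotic content as new. Bizeul and Klartag [3] use Meixner–Pollaczek polynomials and their generating function for approximation under this weight, as we do in Appendices A and C.

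Bun and Steinke [4] use weighted Markov inequalities to limit polynomial approximation of the sign function under heavy-tailed distributions, and Lemma 4.8 is in the same spirit. The half-mass argument in Proposition 4.10 is familiar from Logan's phenomenon [10]. Products of one-sided approximations, as in (6), appear in work on fooling functions of halfspaces [13].

## 8 Conclusion

For bounded programs that discretize Laplace noise through noisy tests or batch post-processing, polynomial witnesses against DP need exponential degree. The bounds are tight for the affine programs of Section 5, and for a single test the constant in the exponent is $\pi^2$. Stronger invariants and faster solvers cannot remove this obstacle, but splitting off the tails of the noise can. Two questions remain open: whether the bounds extend to almost-surely terminating programs with unbounded loops, and what the optimal constant is for AboveThreshold with many queries.

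## A Proof of Lemma 4.1

Fix $\sigma\ge3$ and put $\lambda=1/\sigma$. With $y=x/\pi$, define
$$W(x)=\frac{|\Gamma(\lambda+iy)|^2}{\Gamma(\lambda)^2}=\prod_{k\ge0}\Big(1+\frac{y^2}{(k+\lambda)^2}\Big)^{-1}.$$

*Comparison with the Laplace weight.* Let $x\ge0$. Compare the factors with $k\ge1$ to those of $\cosh(\pi y)=\prod_{k\ge0}(1+y^2/(k+\frac12)^2)$. Using $\lambda\le1/2$ and $\tanh x\le\min(x,1)$, we obtain
$$e^xW(x)\le\frac{(1+\tanh x)(1+4y^2)}{1+\sigma^2y^2}\le\frac{1+\pi y+8y^2}{1+\sigma^2y^2}.$$
Put $\alpha=\pi^2/(4(\sigma^2-8))$. Then $\pi y\le\alpha+(\sigma^2-8)y^2$, so the last fraction is at most $1+\alpha$. Since $W$ is even,
$$W(x)\le(1+\alpha)e^{-|x|}\qquad(x\in\mathbb R).\tag{8}$$

*Evaluation at zero.* The Meixner–Pollaczek polynomials $P_k$ with parameters $\lambda$ and $\pi/2$ satisfy [14, §9.7]
$$\int P_k(y)P_m(y)|\Gamma(\lambda+iy)|^2dy=\frac{2\pi\,\Gamma(k+2\lambda)}{4^\lambda\,k!}\,\mathbf 1_{k=m},\qquad\sum_kP_k(0)t^k=(1+t^2)^{-\lambda}.$$
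Expand a real polynomial $p$ of degree at most $D/2$ in this basis. Cauchy–Schwarz and the duplication formula for $\Gamma$ give
$$p(0)^2\le\frac1{\pi^2}\Big(\sum_{0\le j\le D/4}t_j\Big)\int p(x)^2W(x)\,dx,\qquad t_j=\frac{\Gamma(j+\lambda)\,\Gamma(j+\frac12)}{j!\;\Gamma(j+\lambda+\frac12)}.\tag{9}$$
The function $\Gamma(s)/\Gamma(s+\frac12)$ decreases for $s>0$. Hence $t_j\le1/j$ for $j\ge1$. Also,
$$t_0=\int_0^1t^{\lambda-1}(1-t)^{-1/2}dt\le\frac1\lambda+\int_0^1\frac{(1-t)^{-1/2}-1}t\,dt=\sigma+\ln4.$$
For $D\ge2$, the sum in (9) is therefore at most $\ln D+\sigma+1$.

A non-negative polynomial $P$ of degree at most $D$ is a sum of two squares of real polynomials of degree at most $D/2$. Apply (9) to both, use (8), and minimize over $\sigma$. ∎

## B Proof of Lemma 4.8

We may assume that $G$ has exactly $K\ge2$ values $v_1<\dots<v_K$. For $j<K$, let $g_j=v_{j+1}-v_j$ and $m_j=(v_j+v_{j+1})/2$. Write $\Omega=\Omega_D\ge1$ and $E=\mathbb E|G(z)-p(z)|$.

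Round $p$ to a nearest value of $G$ by setting
$$\hat p=v_1+\sum_jg_j\,\mathbf 1[p>m_j].$$
Then $\mathbb E|p-\hat p|\le E$ and $\mathbb E|G-\hat p|\le2E$.

Let $t_j$ be a real solution of $p=m_j$ of least absolute value, with $|t_j|=\infty$ if there is none. Put $S=\max_jg_je^{-|t_j|}$. By continuity of $p$,
$$|\hat p(x)-\hat p(0)|\le\sum_jg_j\,\mathbf 1[|x|\ge|t_j|]\le KSe^{|x|}.\tag{10}$$
Since $\mathbb P[|z|\ge t]=e^{-t}$, the first inequality gives $\mathbb E|G-\hat p(0)|\le2E+KS$. It remains to prove $S\le512K\Omega E$, and we may assume $S>0$.

Let $M=\max_x|p(x)-\hat p(0)|e^{-|x|}$, attained at $x_0$. By (4), $|p'(x)|\le\Omega Me^{|x|}$ for all $x$.

*Case 1: $M\ge8KS$.* Consider the interval $|x-x_0|\le1/(4\Omega)$. On it, $|p(x)-p(x_0)|\le Me^{|x_0|}/2$, and (10) gives $|\hat p(x)-\hat p(0)|\le Me^{|x_0|}/4$. Hence $|p-\hat p|\ge Me^{|x_0|}/4$ there, while the density of $z$ is at least $e^{-|x_0|}/4$. Therefore
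$$E\ge\frac M{32\Omega}\ge\frac{KS}{4\Omega}.$$

*Case 2: $M<8KS$.* Choose $j$ attaining $S$, and consider the interval $|x-t_j|\le1/(64K\Omega)$. On it, $|p'|\le16K\Omega g_j$. Hence $|p-m_j|\le g_j/4$ and $|p-\hat p|\ge g_j/4$, while the density of $z$ is at least $e^{-|t_j|}/4$. Therefore
$$E\ge\frac S{512K\Omega}.$$

In both cases $S\le512K\Omega E$. ∎

## C Proof of Lemma 5.1

We use the following properties of Beurling's function $B$ [19, §2]. It satisfies $B(0)=1$ and
$$0\le B(x)-\operatorname{sgn}x\le2\Big(\frac{\sin\pi x}{\pi x}\Big)^2,\qquad\int(B-\operatorname{sgn})=1.$$
Moreover, $B'(x)=\int_{-2\pi}^{2\pi}\psi(\omega)e^{i\omega x}d\omega$ for a bounded function $\psi$.

Put $H=(1+B)/2$ and $\beta=H-\mathbf 1_{[0,\infty)}$. Then $0\le H\le2$, and $\beta$ has the stated properties.

*Step 1: Approximating a single frequency.* Write
$$e^{y\arctan t}=\sum_{j\ge0}m_j(y)\,t^j\qquad(|t|<1).$$
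Each $m_j$ is a polynomial of degree at most $j$. On the unit disc $|\operatorname{Re}\arctan t|<\pi/4$. Cauchy's estimate therefore gives $|m_j(y)|\le e^{\pi|y|/4}$ for real $y$.

Substitute $y=4\kappa x/\pi$ and $t=i\tanh(\pi\omega/(4\kappa))$. The left side becomes $e^{i\omega x}$. For $|\omega|\le2\pi/h$ we have
$$|t|\le1-\frac2{Q+1}\le1-\frac1Q.$$
So the terms with $j<n$ approximate $e^{i\omega x}$ with error at most $Qe^{-n/Q}e^{\kappa|x|}$.

*Step 2: Approximating $H$.* Apply Step 1 inside the Fourier representation of the derivative of $H(x/h)$. Integrate from $0$ and take real parts. Since $1/(\kappa h)\le Q$, we obtain a real polynomial $P$ of degree at most $n$ with
$$|P(x)-H(x/h)|\le CQ^2e^{-n/Q}e^{\kappa|x|}$$
for an absolute constant $C\ge1$.

Put $\xi=\zeta/5$ and $n=\lceil Q\ln(CQ^2/\xi)\rceil$. The error is then at most $\xi e^{\kappa|x|}$, and $\xi\ge e^{-n}$.

*Step 3: Making the approximation one-sided.* Let $v=\kappa|x|$, and define the polynomials
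$$T(x)=\sum_{j=0}^{10n}\frac{v^{2j}}{(2j)!},\qquad\chi=P+4\xi T.$$
The degree of $\chi$ is at most $20n=O(Q\ln(2Q/\zeta))$. Since $T\le e^v$, we have $\chi(x)\le H(x/h)+\zeta e^v$, which is the required upper bound.

For the lower bound, suppose first that $v\le10n$. The omitted terms of the series for $\cosh v$ sum to at most $2^{-20n}e^{2v}\le e^v/4$. Thus $T\ge e^v/4$, and
$$\chi(x)\ge H(x/h)\ge\mathbf 1_{[0,\infty)}(x).$$

Now suppose that $v=10n\rho$ with $\rho\ge1$. We have $|P|\le3e^n$ on $[-n/\kappa,n/\kappa]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$|P(x)|\le3e^n(20\rho)^n\le3e^{4n}\rho^n.$$
By Stirling's inequality, $T(x)\ge v^{10n}/(10n)!\ge e^{7n}\rho^{10n}$. Hence $4\xi T(x)\ge4e^{6n}\rho^n\ge|P(x)|+1$, and so $\chi(x)\ge1$. ∎
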